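# A Short Convergence Proof for the Complex Tensor Power Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the theorem of Rabusseau and Denis (2014) on the convergence of the power method for complex tensors with a *pseudo-orthonormal* decomposition, on which their approach to *negative mixture models* rests. (i) We prove the theorem, with its explicit constants, using two elementary identities and the triangle inequality. The proof tracks no branch of the square root and estimates no fractional power. (ii) The same argument shows that the eigenvalue error is of second order, where the original bound is of first order. (iii) We deduce the almost sure recovery of the parameters of a negative mixture from its moment tensors.

## 1. Introduction

A *negative mixture* is a probability density $w_1f_1+\dots+w_kf_k$ in which the $f_i$ are densities and some weights $w_i$ may be negative. For several families of components, including spherical Gaussians, low-order moments give access to the tensors $\sum_i w_i\mu_i^{\otimes 2}$ and $\sum_i w_i\mu_i^{\otimes 3}$, where the $\mu_i$ are the component means. Learning the weights and means then becomes a tensor decomposition problem.

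For positive weights, Anandkumar et al. (2014) reduce this problem to a real tensor with an orthonormal decomposition, and show that the *tensor power method* finds a component at a quadratic rate. For weights of both signs, Rabusseau and Denis (2014) obtain a complex tensor whose components are orthonormal for the bilinear form $x^\top y$. Their main theorem gives explicit error bounds for the power method normalized by this form. We know of no other proof of these bounds. Voss et al. (2015) also use an indefinite form, in independent component analysis, but their iteration is normalized by the Euclidean norm.

The normalization is what makes the complex case harder: it involves a complex square root, and the set $\{\theta:\theta^\top\theta=1\}$ is unbounded. The original proof computes the unnormalized iterates and compares them with the true ones. This takes two sequences of signs recording the branches of the root, three remainder sums, and an auxiliary lemma on $(1+z)^{-1/2}$ and $(1+z)^{-3/2}$, proved by a path integral and a convexity argument.

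We never compute the normalizing factor. It cancels from the ratios of the coordinates $a_i$ of an iterate, and beyond these ratios we use only the equation $\sum_i a_i^2=1$. Once the sign of the iterate is chosen so that $\operatorname{Re}a_1\ge0$, this equation bounds $a_1$, forces it to be close to $1$, and removes the cube $a_1^3$ from the eigenvalue.

The ingredients have precedents. The squaring of weighted coordinates drives both earlier analyses, and following their ratios is standard in the real case (Anandkumar et al., 2014; Sharan and Valiant, 2017). Our inequality $|a-1|\le|a^2-1|$ for $\operatorname{Re}a\ge0$ is the complex version of a step in the proof of Lemma 5.1 of Anandkumar et al. (2014). Our treatment of the eigenvalue imitates the classical argument for the second-order accuracy of Rayleigh quotients (see Parlett, 1998). The contribution here is to show that these steps suffice without positivity.

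Section 2 fixes the notation, Section 3 proves the convergence and recovery theorems, and Section 4 concludes. The appendix contains two complements, which the proofs do not use.

## 2. Preliminaries

### 2.1 Pseudo-orthonormal decompositions

For $x,y\in\mathbb C^n$, we write $x^\top y=\sum_j x_jy_j$, without conjugation, and $\|x\|$ for the Hermitian norm. Vectors $\nu_1,\dots,\nu_k\in\mathbb C^n$ are *pseudo-orthonormal* if $\nu_i^\top\nu_j=\delta_{ij}$. They then satisfy $\|\nu_i\|\ge1$, because $|x^\top x|\le\|x\|^2$.

A *pseudo-orthonormal decomposition* is an expression $\mathcal T=\sum_{i=1}^k z_i\nu_i^{\otimes3}$ with such vectors and with non-zero $z_i\in\mathbb C$. The contractions of $\mathcal T$ with a vector $\theta$ are
$$T(\theta):=\mathcal T(I,\theta,\theta)=\sum_i z_i(\nu_i^\top\theta)^2\nu_i,\qquad \mathcal T(\theta,\theta,\theta)=\sum_i z_i(\nu_i^\top\theta)^3.$$
Hence $T$ squares each *weighted coordinate* $\ell_i(\theta):=z_i\nu_i^\top\theta$:
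$$\ell_i(T(\theta))=\ell_i(\theta)^2. \tag{1}$$

### 2.2 The power iteration

Starting from $\theta_0\in\mathbb C^n$, the power method computes, for $t\ge1$,
$$\theta_t=\frac{T(\theta_{t-1})}{[T(\theta_{t-1})^\top T(\theta_{t-1})]^{1/2}},\qquad \lambda_t=\mathcal T(\theta_t,\theta_t,\theta_t). \tag{2}$$
Either square root may be used at each step. We call the iteration *well defined* if no denominator vanishes. In that case, each $\theta_t$ with $t\ge1$ lies in the span of the $\nu_i$ and satisfies $\theta_t^\top\theta_t=1$.

## 3. The Power Method for Negative Mixtures

Let $\mu_1,\dots,\mu_k\in\mathbb R^n$ be linearly independent and let $w_1,\dots,w_k$ be non-zero real numbers. The goal is to recover them from
$$M_2=\sum_{i=1}^k w_i\mu_i\mu_i^\top\qquad\text{and}\qquad \mathcal M_3=\sum_{i=1}^k w_i\mu_i^{\otimes3}.$$

### 3.1 Reduction to a Pseudo-Orthonormal Decomposition

We recall the reduction of Rabusseau and Denis (2014), which is needed only for Theorem 3.

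The range of $M_2$ is the span of the $\mu_i$. Write $M_2=UDU^\top$, where the $k$ columns of $U$ form a real orthonormal basis of this span and $D$ is diagonal and invertible. Fix complex square roots of the $w_i$ and of the diagonal entries of $D$, and set
$$W=UD^{-1/2},\qquad z_i=w_i^{-1/2},\qquad \nu_i=w_i^{1/2}W^\top\mu_i\in\mathbb C^k.$$
The square matrix $N=[\nu_1\cdots\nu_k]$ satisfies $NN^\top=W^\top M_2W=I$, so $N^\top N=I$. Therefore
$$\mathcal M_3(W,W,W):=\sum_i w_i(W^\top\mu_i)^{\otimes3}=\sum_i z_i\nu_i^{\otimes3}$$
is a pseudo-orthonormal decomposition. Since $z_i\nu_i=W^\top\mu_i$ and $UU^\top\mu_i=\mu_i$, we have
$$w_i=z_i^{-2},\qquad \mu_i=UD^{1/2}(z_i\nu_i),\qquad \ell_i(\theta)=\mu_i^\top W\theta. \tag{3}$$

### 3.2 Convergence for Complex-Valued Tensors

The convergence statement and the bounds (5) below form the main theorem of Rabusseau and Denis (2014, Section 4.2). They state it for $t\ge2$, with all the $\ell_i(\theta_0)$ non-zero. The sharper bounds (4) are what our argument gives directly.

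**Theorem 1.** *Let $\mathcal T=\sum_{i=1}^k z_i\nu_i^{\otimes3}$ be a pseudo-orthonormal decomposition. Suppose that the iteration (2) is well defined, that $\ell_1(\theta_0)\neq0$, and that $r_i:=|\ell_i(\theta_0)/\ell_1(\theta_0)|<1$ for all $i\ge2$. Choose $s_t\in\{-1,1\}$ so that $\operatorname{Re}(s_t\nu_1^\top\theta_t)\ge0$. Then $s_t\theta_t\to\nu_1$ and $s_t\lambda_t\to z_1$.*

*Quantitatively, put*
$$\eta_t=\sum_{i\ge2}\frac{|z_1|}{|z_i|}\,\|\nu_i\|\,r_i^{2^t}.$$
*For every $t\ge1$ with $\eta_t\le\frac12$,*
$$|s_t\lambda_t-z_1|\le5|z_1|\eta_t^2,\qquad \|s_t\theta_t-\nu_1\|\le2\eta_t^2\|\nu_1\|+\sqrt2\,\eta_t. \tag{4}$$

*In particular, put*
$$M=\max_{1\le i\le k}\max\left\{1,\ \frac{|z_1|^2}{|z_i|^2},\ \frac{|z_1|}{|z_i|}\|\nu_i\|\right\},\qquad \varepsilon_t=kM\max_{i\ge2}r_i^{2^t}.$$
*For every $t\ge1$ with $\varepsilon_t<\frac12$,*
$$|s_t\lambda_t-z_1|\le7|z_1|\varepsilon_t,\qquad \|s_t\theta_t-\nu_1\|\le\varepsilon_t\left(\|\nu_1\|+\sqrt2\right). \tag{5}$$

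**Proof.** Fix $t\ge1$ with $\eta_t\le\frac12$ and write $s_t\theta_t=\sum_i a_i\nu_i$, so that $\sum_i a_i^2=1$ and $\operatorname{Re}a_1\ge0$. By (1), each step of (2) keeps $\ell_1$ non-zero and squares the ratios $\ell_i/\ell_1$, whatever the normalizing factor. Hence
$$|z_ia_i|=r_i^{2^t}|z_1a_1|\quad(i\ge2),\qquad\text{and so}\qquad \sum_{i\ge2}|a_i|\,\|\nu_i\|=\eta_t|a_1|.$$
Let $\delta=\sum_{i\ge2}|a_i|^2$. Using in turn $|a_1+1|\ge1$, $\sum_i a_i^2=1$ and $\|\nu_i\|\ge1$, we get
$$|a_1-1|\le|a_1^2-1|\le\delta\le\eta_t^2|a_1|^2.$$
In particular $|a_1|^2\le1+\frac14|a_1|^2$, so $|a_1|^2\le\frac43$ and $\delta\le\frac43\eta_t^2$. This gives the bound on the vector:
$$\|s_t\theta_t-\nu_1\|\le|a_1-1|\,\|\nu_1\|+\eta_t|a_1|\le2\eta_t^2\|\nu_1\|+\sqrt2\,\eta_t.$$
For the eigenvalue, substitute $a_1^2=1-\sum_{i\ge2}a_i^2$ in $s_t\lambda_t=\sum_i z_ia_i^3$, and use $|z_ia_i|\le|z_1a_1|$:
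$$|s_t\lambda_t-z_1|=\Big|z_1(a_1-1)+\sum_{i\ge2}(z_ia_i-z_1a_1)\,a_i^2\Big|\le|z_1|\,(1+2|a_1|)\,\delta\le5|z_1|\eta_t^2.$$
This proves (4), and convergence follows since $\eta_t\to0$. Finally, each term of $\eta_t$ is at most $\varepsilon_t/k$. If $\varepsilon_t<\frac12$, we thus have $2\eta_t^2\le\eta_t\le\varepsilon_t$, and (4) implies (5). ∎

Rabusseau and Denis also observe that a random starting point satisfies the hypotheses. Evaluating the relevant polynomials at the vectors $\nu_i$ gives a quick verification.

**Lemma 2.** *For Lebesgue-almost every $\theta_0\in\mathbb C^n$, the iteration (2) is well defined and the numbers $|\ell_i(\theta_0)|$ are non-zero and distinct.*

**Proof.** If $\theta_{t-1}$ is defined, then (1) shows that $T(\theta_{t-1})$ is a non-zero multiple of $\sum_i z_i^{-1}\ell_i(\theta_0)^{2^t}\nu_i$. So step $t$ can fail only if $\theta_0$ is a zero of $P_t=\sum_i z_i^{-2}\ell_i^{2^{t+1}}$. It therefore suffices to avoid the zeros of the countably many functions
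$$P_t\quad(t\ge1),\qquad \ell_i,\qquad |\ell_i|^2-|\ell_j|^2\quad(j\ne i).$$
Each is a polynomial in the real and imaginary parts of $\theta_0$, and is non-zero at $\nu_i$. Each zero set thus has measure zero. ∎

Their recovery theorem now follows.

**Theorem 3.** *With the notation of Section 3.1, run (2) on $\mathcal T=\mathcal M_3(W,W,W)$, with $\theta_0$ drawn from a distribution that has a density on $\mathbb C^k$. Almost surely, a unique index $j$ maximizes $|\mu_j^\top W\theta_0|$, and*
$$\lambda_t^{-2}\to w_j,\qquad \lambda_t\,UD^{1/2}\theta_t\to\mu_j.$$

**Proof.** By (3) and Lemma 2, almost surely $j$ is unique and Theorem 1 applies with $j$ in the role of the index $1$. Since $s_t^2=1$, it gives $\lambda_t^2\to z_j^2\ne0$ and $\lambda_t\theta_t\to z_j\nu_j$. The limits now follow from (3). ∎

## 4. Conclusion

The convergence of the complex tensor power method follows from two facts: the ratios of weighted coordinates are squared at each step, and the iterates satisfy $\theta^\top\theta=1$. Using the second fact directly, without solving for the normalizing factor, removes the analytic part of the original proof. It also improves the eigenvalue bound from $7|z_1|\varepsilon_t$ to at most $5|z_1|\varepsilon_t^2$. Like the original theorem, these results concern exact tensors and do not address sampling error.

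## Appendix A. Complements

### A.1 Uniqueness of the sign

Rabusseau and Denis write the sign in (5) as a product $e_tf_t$ of two signs constructed in their proof. Nothing is lost by using $s_t$, because at most one sign can satisfy the vector bound in (5). If both did, the parallelogram law and $\varepsilon_t<\frac12$ would give
$$\|\theta_t\|^2+\|\nu_1\|^2<\tfrac14\left(\|\nu_1\|+\sqrt2\right)^2\le1+\tfrac12\|\nu_1\|^2,$$
which contradicts $\|\theta_t\|\ge1$.

### A.2 Sharpness of the rates

Let $\nu_1,\nu_2$ be the standard basis of $\mathbb C^2$, let $z_1=z_2=1$, and let $\theta_0=(1,r)^\top$ with $0<r<1$. Then $\eta_t=r^{2^t}$ and
$$s_t\theta_t=\frac{(1,\eta_t)^\top}{(1+\eta_t^2)^{1/2}},\qquad s_t\lambda_t=\frac{1+\eta_t^3}{(1+\eta_t^2)^{3/2}}.$$
As $t\to\infty$, we have $\|s_t\theta_t-\nu_1\|\sim\eta_t$ and $|s_t\lambda_t-z_1|\sim\frac32\eta_t^2$. Both bounds in (4) therefore have the best possible order in $\eta_t$.
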